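\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\Xb}{\overline{X}^N}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[A Network with Two Levels of Service]{A Short Proof of the Phase Transition
in a Network with Two Levels of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper considers the Markovian model, with saturated input, of a two-level call
center due to B{\oe}uf and Robert. Urgent calls go through both levels, and they block
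their first-level operator while the second level is full. Let the two pools grow, the
ratio of the size of level~2 to that of level~1 converging to some $r>0$. B{\oe}uf and
Robert found a threshold $r_c$ such that, with high probability on any finite interval
after some fixed time, a positive fraction of level~1 is blocked if $r<r_c$ and no
operator is blocked if $r>r_c$. They also identified the limiting dynamics in both cases.
We give a short proof of these results. A linear change of coordinates removes the
discontinuities of the drift, so that the fluid limit follows from Gronwall's Lemma. A
single Lyapunov function then shows that this limit converges exponentially fast to an
equilibrium, whose position determines the regime.
\end{abstract}

\maketitle

\hrule
\vspace{-3mm}
\tableofcontents
\vspace{-8mm}
\hrule
\bigskip

\section{Introduction}
The model studied here was proposed by B{\oe}uf and Robert~\cite{BR} for the emergency
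call center of the Paris area. A first group of operators sorts the calls and passes the
urgent ones to a second group of specialists. An urgent call is never left unattended, so
a shortage of specialists immobilizes operators of the first group. The main results
of~\cite{BR} say how many specialists are needed to prevent this in a large system under
permanent stress. Our purpose is to give them an elementary proof.

\subsection*{A Queueing Description of the System}
Jobs are drawn from an inexhaustible supply. Independently of everything else, each one is
of class~$0$ (urgent) with probability $p\in[0,1]$, and of class~$1$ with probability
$q=1-p$. Service times are independent and exponential, with positive rates.
\begin{enumerate}
\item Level~1 consists of $C_1$ servers, each of which draws a new job as soon as it is
released. A job of class~$i$ is served there at rate $\mu_{i1}$, after which a job of
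class~$1$ departs.
\item Level~2 consists of $C_2$ servers, working at rate $\mu_{02}$. A job of class~$0$
moves there at the end of its first service. If it finds no idle server, it is
\emph{blocked}: it holds its server of level~1 until it can be transferred.
\end{enumerate}

\subsection*{Literature}
\subsubsection*{Deterministic Modeling}
Petri net models of such call centers, and their congestion phases, are analyzed in
Allamigeon et al.~\cite{ABG15,ABG17}. For the continuous dynamics of~\cite{ABG17}, the
stationary solutions are characterized and convergence to them is observed numerically.

\subsubsection*{Queueing Models of Blocking Phenomena}
The only proof we know of the theorems below is that of~\cite{BR}. It derives the limits
of two auxiliary processes from generalized Skorokhod problems. It then shows, by four
coupling arguments with $M/M/1$ queues, that the network ends up behaving like one of
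these processes. Zychlinski et al.~\cite{ZMM} obtain fluid limits for many-server queues
in tandem with blocking. They count blocked jobs with the downstream station, so that
only lost arrivals cause a reflection. Our coordinate $w$ below is the same device.

\subsection*{Contributions}
Let $C_1$ go to infinity with $C_2/C_1\to r>0$, and set
\begin{equation}\label{eq:rc}
\mub=q\mu_{01}+p\mu_{11}>0,\qquad r_c=\frac{p\mu_{01}\mu_{11}}{\mu_{02}\mub}.
\end{equation}
Assume that the initial state, divided by $C_1$, converges. There is a time, independent
of this limit, after which the following holds with high probability on any finite
interval. If $r<r_c$, level~2 is full and a positive fraction of level~1 is blocked; in
the fluid limit this fraction tends to $1-r/r_c$. If $r>r_c$, no job is blocked. The full
statements, with the limiting differential equations, are Theorems~\ref{th:over}
and~\ref{th:under}. They contain Theorems~1 and~2, Corollaries~1 and~2, and
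Propositions~7 and~9 of~\cite{BR}.\footnote{Numbers refer to the arXiv version, where the
labels of the conditions $r<r_c$ and $r>r_c$ are interchanged in several statements. We
follow its introduction and the opening of its Section~4.}

The proof gives somewhat more. For every $r>0$, including $r=r_c$, the fluid limit is
identified from time~$0$ onwards, it approaches its equilibrium exponentially fast, and
the rescaled invariant distributions concentrate at this equilibrium.

\subsubsection*{A Heuristic Picture}
Let $y_*$ be the number of blocked jobs, $y$ the number of class~$0$ jobs in service at
level~1, and $z$ the number of idle servers at level~2. The drift of $(y_*,y,z)$ is
discontinuous at $y_*=z=0$. Consider instead
\[
v=y+py_*,\qquad w=y_*-z.
\]
The quantity $C_2+w$ counts the urgent jobs that have completed their first service but
not their second, whether or not they are blocked. In $v$, a blocked server has weight
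$p$, the probability that its next job is urgent. On average it therefore makes no
difference to $v$ whether this server is released now or later. Neither coordinate should
feel the boundary.

\subsubsection*{Mathematical Aspects}
Both combinations occur in~\cite{BR}, separately: $v$ for an auxiliary process in the
proof of Proposition~2, and $w$ in Figure~2 and in Propositions~7 and~9. Our first
observation is that, taken together, they determine the state and have a globally
Lipschitz drift. The classical argument of Kurtz~\cite{Kurtz}, see also Darling and
Norris~\cite{DN}, then applies directly (Section~\ref{sec:model}). The second ingredient
is a Lyapunov function valid in all regimes (Section~\ref{sec:fluid}). Its form, a square
plus the integral of a monotone function, is the Lur'e--Postnikov form from control
theory, see Khalil~\cite[Section~7.1]{Khalil}. For Lyapunov functions of other piecewise
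linear many-server models, see Dieker and Gao~\cite{DG}. The theorems follow in
Section~\ref{sec:blocking}. No result of~\cite{BR} is used.

\section{The Stochastic Model}\label{sec:model}
Throughout, $|\cdot|$ is the Euclidean norm, $w^+=\max(w,0)$ and $w^-=\max(-w,0)$.
Constants may depend on the parameters of the model, but never on the initial state.

\subsection*{Scaling}
Take $C_1=N$ and $C_2=C_2^N$, with $r_N=C_2^N/N\to r>0$. The state
$X^N(t)=(Y_*^N(t),Y^N(t),Z^N(t))$, whose coordinates have the meaning given above, is a
Markov process on
\[
\mathcal{S}_N=\{(y_*,y,z)\in\N^3: y_*+y\leq N,\ z\leq C_2^N,\ y_*z=0\}.
\]
Its transitions are listed below, along with their effect on $v$ and $w$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|c|c}
\text{jump of }(y_*,y,z)&\text{rate}&\text{jump of }v&\text{jump of }w\\ \hline
(1,-1,0)&\mu_{01}y\ind{z=0}&-q&1\\
(0,-1,-1)&q\mu_{01}y\ind{z>0}&-1&1\\
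(0,0,-1)&p\mu_{01}y\ind{z>0}&0&1\\
(0,1,0)&p\mu_{11}(N-y_*-y)&1&0\\
(-1,0,0)&q\mu_{02}C_2^N\ind{y_*>0}&-p&-1\\
(-1,1,0)&p\mu_{02}C_2^N\ind{y_*>0}&q&-1\\
(0,0,1)&\mu_{02}(C_2^N-z)\ind{y_*=0}&0&-1
\end{array}
\]
Write $\Xb(t)=X^N(t)/N$. We say that $x_0$ is the \emph{initial fluid state} if
$\Xb(0)\to x_0$. The possible values of $x_0$ form the compact set
\[
\mathcal{S}=\{(y_*,y,z)\in\R_+^3: y_*+y\leq 1,\ z\leq r,\ y_*z=0\},
\]
and every point of $\mathcal{S}_N/N$ is within distance $|r_N-r|$ of $\mathcal{S}$.

\subsection*{Evolution equations}
Define the Lipschitz maps
\[
\Phi(y_*,y,z)=(y+py_*,\,y_*-z),\qquad \Psi(v,w)=(w^+,\,v-pw^+,\,w^-).
\]
If $y_*,z\geq0$ and $y_*z=0$, then $\Psi(\Phi(y_*,y,z))=(y_*,y,z)$.

We compute the drift of $(v,w)$ from the table. For $v$, the first three rows add up to
$-q\mu_{01}y$, and the fifth and sixth cancel. For $w$, the last three rows add up to
$-\mu_{02}(C_2^N-z)$, because $z=0$ when $y_*>0$. The drift is therefore
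\begin{equation}\label{eq:drift}
\left(p\mu_{11}(N-y_*)-\mub y,\ \ \mu_{01}y-\mu_{02}(C_2^N-z)\right),
\end{equation}
in which no indicator function is left. This leads to the differential system
\begin{equation}\label{eq:ode}
\begin{cases}
\dot v=p\mu_{11}(1-y_*)-\mub y,\\
\dot w=\mu_{01}y-\mu_{02}(r-z),
\end{cases}
\qquad\text{where }(y_*,y,z)=\Psi(v,w).
\end{equation}
Its right-hand side $F(v,w)$ is Lipschitz on $\R^2$, with some constant $\ell$. For
$x_0\in\mathcal{S}$ there is thus a unique $C^1$ solution $u(t)=(v(t),w(t))$ on $\R_+$
with $u(0)=\Phi(x_0)$. We call
\[
x(t)=(y_*(t),y(t),z(t))=\Psi(u(t))
\]
the \emph{fluid path} starting from $x_0$.

\begin{proposition}\label{prop:limit}
For each $T>0$ there is a constant $K_T$ such that, for all $N$, all
$X^N(0)\in\mathcal{S}_N$ and all $x_0\in\mathcal{S}$,
\[
\E\Big(\sup_{t\leq T}\big|\Xb(t)-x(t)\big|\Big)\leq
K_T\left(\big|\Xb(0)-x_0\big|+|r_N-r|+N^{-1/2}\right).
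\]
In particular, if $x_0$ is the initial fluid state, $(\Xb(t))$ converges in probability
to $(x(t))$, uniformly on compact intervals. The fluid path stays in $\mathcal{S}$.
\end{proposition}

\begin{proof}
Let $U^N=\Phi(\Xb)$. By Relation~\eqref{eq:drift} and Dynkin's formula,
\[
U^N(t)=U^N(0)+\int_0^tF(U^N(s))\diff s-\big(0,\mu_{02}(r_N-r)t\big)+M^N(t),
\]
where $M^N$ is a martingale and $\E(|M^N(T)|^2)$ is the expected sum of the squared norms
of the jumps of $U^N$ on $[0,T]$. These jumps have squared norm at most $2/N^2$, and
their total rate is at most $(\mu_{01}+\mu_{11}+\mu_{02}r_N)N$. Doob's Inequality gives
\[
\E\Big(\sup_{t\leq T}|M^N(t)|^2\Big)\leq \frac{8(\mu_{01}+\mu_{11}+\mu_{02}r_N)T}{N}.
\]
Subtracting $u(t)=u(0)+\int_0^tF(u(s))\diff s$ and applying Gronwall's Lemma, we get
\[
\sup_{t\leq T}|U^N(t)-u(t)|\leq
e^{\ell T}\Big(|U^N(0)-u(0)|+\mu_{02}|r_N-r|T+\sup_{t\leq T}|M^N(t)|\Big).
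\]
The estimate follows, since $\Xb=\Psi(U^N)$ and $\Phi$, $\Psi$ are Lipschitz. Finally,
$x(t)$ is a limit in probability of points within distance $|r_N-r|$ of the closed set
$\mathcal{S}$, so it belongs to $\mathcal{S}$.
\end{proof}

\section{Analysis of the Fluid Path}\label{sec:fluid}
Define the point of $\mathcal{S}$
\begin{equation}\label{eq:equil}
\bar x=(\bar y_*,\bar y,\bar z)=
\begin{cases}
(1-r/r_c,\ \mu_{02}r/\mu_{01},\ 0)&\text{if } r<r_c,\\
(0,\ p\mu_{11}/\mub,\ r-r_c)&\text{if } r\geq r_c,
\end{cases}
\end{equation}
and let $(\bar v,\bar w)=\Phi(\bar x)$. By Relation~\eqref{eq:rc}, in both cases
$p\mu_{11}(1-\bar y_*)=\mub\bar y$ and $\mu_{01}\bar y=\mu_{02}(r-\bar z)$. Hence
$(\bar v,\bar w)$ is an equilibrium of System~\eqref{eq:ode}.

\begin{proposition}\label{prop:stable}
There are constants $K,\lambda>0$ such that, for all $x_0\in\mathcal{S}$ and $t\geq0$,
\[
|x(t)-\bar x|\leq Ke^{-\lambda t}.
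\]
\end{proposition}

\begin{proof}
Measure the deviation from equilibrium by
\[
\alpha=p\mu_{01}(y_*-\bar y_*),\qquad \beta=\mu_{01}(y-\bar y),\qquad
\gamma=\mu_{02}(z-\bar z).
\]
Then $\alpha+\beta=\mu_{01}(v-\bar v)$, and System~\eqref{eq:ode} reads
\[
\frac{\diff}{\diff t}(\alpha+\beta)=-\mu_{11}\alpha-\mub\beta,\qquad
\dot w=\beta+\gamma.
\]
Since $y_*=w^+$ and $z=w^-$, both $\alpha$ and $-\gamma$ are continuous non-decreasing
functions of $w$ alone, and they vanish at $\bar w$. In particular $\alpha\gamma\leq0$.
Set
\[
\varphi(w)=(\mu_{11}+\mub)\alpha-\mub\gamma,\qquad
L=\frac12(\alpha+\beta)^2+\int_{\bar w}^{w}\varphi(s)\diff s.
\]
The function $L$ is $C^1$ in $(v,w)$, and along the fluid path
\begin{align*}
\dot L&=-(\alpha+\beta)(\mu_{11}\alpha+\mub\beta)
+\big((\mu_{11}+\mub)\alpha-\mub\gamma\big)(\beta+\gamma)\\
&=-\mu_{11}\alpha^2-\mub(\beta^2+\beta\gamma+\gamma^2)+(\mu_{11}+\mub)\alpha\gamma
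\ \leq\ -Q,
\end{align*}
where $Q=\mu_{11}\alpha^2+\mub(\beta^2+\beta\gamma+\gamma^2)$ is a positive definite
quadratic form in $(\alpha,\beta,\gamma)$.

It remains to compare $L$ with $Q$. The fluid path has $w\in[-r,1]$, and on this interval
$|\varphi(w)|\geq\kappa|w-\bar w|$ for some $\kappa>0$. Indeed, if $p>0$, then $\varphi$
has a constant positive slope on each of $\R_-$ and $\R_+$. If $p=0$, then $\bar w=-r$
and $\varphi(w)=\mub\mu_{02}\min(w+r,r)$, so $\kappa=\mub\mu_{02}r/(1+r)$ will do. As
$\varphi$ is non-decreasing and vanishes at $\bar w$, its integral in $L$ lies between
$\kappa(w-\bar w)^2/2$ and $(w-\bar w)\varphi(w)$. Therefore
\[
\frac{\mu_{01}^2}{2}(v-\bar v)^2+\frac{\kappa}{2}(w-\bar w)^2
\ \leq\ L\ \leq\ \frac12(\alpha+\beta)^2+\frac{\varphi(w)^2}{\kappa}.
\]
The upper bound is a quadratic form in $(\alpha,\beta,\gamma)$, so it is at most
$Q/(2\lambda)$ for some $\lambda>0$. Thus $\dot L\leq-2\lambda L$, and
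$L(t)\leq L(0)e^{-2\lambda t}$. Since $L(0)$ is bounded for $x_0\in\mathcal{S}$ and
$\Psi$ is Lipschitz, the lower bound gives the result.
\end{proof}

\section{Asymptotic Study of the Blocking Phenomenon}\label{sec:blocking}
Both regimes can now be read off from Relation~\eqref{eq:equil}.

\subsection{The Overloaded Regime}

\begin{theorem}\label{th:over}
Assume that $r<r_c$, and let $0<\eps<1-r/r_c$. There is $t_1>0$ such that the following
holds for every initial fluid state. The sequence $(\Xb(t))$ has the fluid path
$(y_*(t),y(t),z(t))$ as its only limiting point. For $t\geq t_1$, one has $z(t)=0$ and
\begin{align*}
\dot y_*(t)&=\mu_{01}y(t)-\mu_{02}r,\\
\dot y(t)&=-\mu_{01}y(t)+p\big(\mu_{02}r+\mu_{11}(1-y_*(t)-y(t))\big).
\end{align*}
Moreover,
\[
\lim_{t\to+\infty}(y_*(t),y(t))=
\left(1-\frac{\mu_{02}r}{\mu_{01}}\left(\frac{(1-p)\mu_{01}}{p\mu_{11}}+1\right),\
\frac{\mu_{02}r}{\mu_{01}}\right),
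\]
and, for every $T\geq t_1$,
\[
\lim_{N\to+\infty}\P\left(Y_*^N(t)\geq\eps N\text{ and }Z^N(t)=0
\text{ for all }t\in[t_1,T]\right)=1.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:limit} identifies the limiting point.
Proposition~\ref{prop:stable} gives the limit as $t\to+\infty$, which is
$(\bar y_*,\bar y)$ written out with Relation~\eqref{eq:rc}. Choose $t_1>0$ with
$Ke^{-\lambda t_1}<\bar y_*-\eps$. Whatever $x_0$, we then have
$\inf_{t\geq t_1}y_*(t)>\eps$. For $t\geq t_1$ it follows that $z=0$, $y_*=w$ and
$y=v-pw$, and System~\eqref{eq:ode} becomes the stated equations. By
Proposition~\ref{prop:limit}, $Y_*^N\geq\eps N$ on $[t_1,T]$ with probability tending
to~$1$. On this event $Z^N$ vanishes on $[t_1,T]$, since $Y_*^NZ^N=0$.
\end{proof}

\subsection{The Underloaded Regime}

\begin{theorem}\label{th:under}
Assume that $r>r_c$, and let $0<\eps<r-r_c$. There is $t_1>0$ such that the following
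holds for every initial fluid state. The sequence $(\Xb(t))$ has the fluid path
$(y_*(t),y(t),z(t))$ as its only limiting point. For $t\geq t_1$, one has $y_*(t)=0$ and
\begin{align*}
\dot y(t)&=-\big(p\mu_{11}+(1-p)\mu_{01}\big)y(t)+p\mu_{11},\\
\dot z(t)&=-\mu_{02}z(t)-\mu_{01}y(t)+\mu_{02}r.
\end{align*}
Moreover,
\[
\lim_{t\to+\infty}(y(t),z(t))=
\left(\frac{p\mu_{11}}{p\mu_{11}+(1-p)\mu_{01}},\
r-\frac{p\mu_{01}\mu_{11}}{\mu_{02}(p\mu_{11}+(1-p)\mu_{01})}\right),
\]
and, for every $T\geq t_1$,
\[
\lim_{N\to+\infty}\P\left(Z^N(t)\geq\eps N\text{ and }Y_*^N(t)=0
\text{ for all }t\in[t_1,T]\right)=1.
\]
\end{theorem}

\begin{proof}
The two limits come from Propositions~\ref{prop:limit} and~\ref{prop:stable} as before.
Choose $t_1>0$ with $Ke^{-\lambda t_1}<\bar z-\eps$, so that
$\inf_{t\geq t_1}z(t)>\eps$. For $t\geq t_1$ we get $y_*=0$, $y=v$ and $z=-w$, and
System~\eqref{eq:ode} becomes the stated equations. By Proposition~\ref{prop:limit},
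$Z^N\geq\eps N$ on $[t_1,T]$ with probability tending to~$1$, and this forces $Y_*^N=0$
there.
\end{proof}

We end with a by-product, which is not needed for the theorems.

\begin{corollary}\label{cor:stat}
Let $r>0$, and let $\pi_N$ be an invariant distribution of $(\Xb(t))$. Then $\pi_N$
converges weakly to the Dirac mass at $\bar x$. In particular, $\pi_N(y_*>0)$ tends
to~$1$ if $r<r_c$ and to~$0$ if $r>r_c$.
\end{corollary}

\begin{proof}
Given $\Xb(0)$, pick $x_0\in\mathcal{S}$ within distance $|r_N-r|$ of it. The two
propositions give
\[
\E\big|\Xb(T)-\bar x\big|\leq K_T\left(2|r_N-r|+N^{-1/2}\right)+Ke^{-\lambda T}.
\]
Integrate over the initial state with respect to $\pi_N$. The left-hand side becomes
$\int|\xi-\bar x|\,\pi_N(\diff\xi)$. Let $N$, and then $T$, go to infinity. The last
assertion holds because $\bar y_*>0$ if $r<r_c$, while $\bar z>0$ if $r>r_c$ and $y_*z=0$.
\end{proof}

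\end{document}
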